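# Verifiable Recovery Conditions of Sparse Signals Using Orthogonal Least Squares: A Sharp Threshold at $(3/2+\sqrt2)/\mu$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal least squares (OLS) recovers every $K$-sparse signal in $K$ iterations when the coherence $\mu$ of the measurement matrix satisfies $K\mu\le 1/2$. We ask how far beyond this level recovery can be guaranteed by a condition that can still be checked in polynomial time. We first show that, for every $c>1/2$, deciding whether all $K$-sparse signals are recovered is coNP-complete already for $K\mu\le c$. Approximate verification has a different threshold, $c_\star=3/2+\sqrt2$. For $K\mu\le c<c_\star$, we give a polynomial-time sufficient condition that is met by every matrix whose true reconstructible sparsity level is at least $121K/(c_\star-c)$. Unless 3SAT has algorithms running in time $2^{n^{1-\gamma}}$ for some $\gamma>0$, the factor $1/(c_\star-c)$ is necessary, and from $c=c_\star$ on the loss must be almost polynomial in the signal length. The results also hold for orthogonal matching pursuit, and the lower bounds extend to block OLS.

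## I. Introduction

Compressed sensing (CS) reconstructs a $K$-sparse vector $\mathbf x$ from measurements $\mathbf y=\mathbf D\mathbf x$. Two standard greedy methods for this task are orthogonal matching pursuit (OMP) and orthogonal least squares (OLS). The largest $K$ for which OLS recovers all $K$-sparse signals without a wrong selection is called the *reconstructible sparsity level* of $\mathbf D$, and is denoted by $K_\star$. By the exact recovery condition (ERC) of Tropp [2] and its extension to OLS by Soussen et al. [3], the two algorithms have the same $K_\star$.

The ERC has to be checked on every support, so $K_\star$ is usually bounded through other properties. Sharp guarantees are known in terms of the restricted isometry property (RIP) [6], but the RIP is hard to verify [7], [8], even approximately [9], [10]. Related conditions in regression are also hard to verify [11]. The mutual incoherence property (MIP) is easy to check, and it guarantees recovery for $K<\frac12(1/\mu+1)$ [2], [3].

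Motivated by this tractability, Lu et al. [1] proposed an MIP condition for OLS that approaches $K<\frac23(1/\mu+1)$ for small $\mu$. Their argument applies to the support an estimate that holds with high probability for a Gaussian submatrix. The conclusion cannot hold for all matrices, because failure is possible at $\mu=1/(2K-1)$ [4], [5]. Any valid improvement of the constant $1/2$ must therefore inspect more of $\mathbf D$ than its coherence. This suggests the following question.

> If the MIP may be supplemented by an arbitrary polynomial-time test of $\mathbf D$, up to which multiple of $1/\mu$ can recovery by OLS be certified?

For $\ell_1$ minimization, Juditsky and Nemirovski [12] developed tractable conditions that improve on the MIP, and found the limits of those particular conditions. Neither their results nor the hardness results above concern $K_\star$, and we know of no earlier answer to the question. Our contributions are as follows, with

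$$c_\star=\tfrac32+\sqrt2=2.914\ldots$$

1. For every $c<c_\star$, we give a polynomial-time test for the range $K\mu\le c$. It accepts only if $K_\star\ge K$, and it accepts whenever $K_\star\ge 121K/(c_\star-c)$. No other assumption on the matrix is needed.

2. We prove that deciding whether $K_\star\ge K$ is coNP-complete in the range $K\mu\le c$, for every $c>1/2$. Hence exact verification becomes intractable immediately above Tropp's constant, and in particular at $2/3$.

3. Under the complexity hypothesis stated in Section II, we prove that $c_\star$ is optimal. Below it, every test loses a factor of at least $1/(c_\star-c)$. At and above it, no test has loss $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the signal length.

Section II fixes the notation and the model. Section III presents the test, and Section IV presents the lower bounds. Section V compares the resulting ranges, and Section VI concludes. The proofs are in the appendices.

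## II. Preliminaries

### A. Notations

Throughout, $\mathbf D\in\mathbb R^{M\times N}$ has $M<N$ and unit-norm columns $\mathbf D_i$, called atoms. As an input to an algorithm, it has rational entries. We write

$$\mathbf G=\mathbf D^T\mathbf D,\qquad \mathbf A=\mathbf G-\mathbf I,\qquad \mu=\max_{i,j}|A_{ij}|.$$

For index sets $T$ and $L$, the corresponding submatrices are $\mathbf D_T$ and $\mathbf G_{TL}$. The pseudoinverse of $\mathbf D_T$ is $\mathbf D_T^\dagger$, the projection onto its range is $\mathbf P_T$, and $\mathbf P_T^\perp=\mathbf I-\mathbf P_T$. The all-ones vector is $\mathbf 1$.

### B. OLS and its reconstructible sparsity level

OLS starts from $S=\emptyset$ and repeatedly adds an index $j$ that minimizes $\|\mathbf P^\perp_{S\cup\{j\}}\mathbf y\|_2$. It stops when the residual vanishes and returns the least squares coefficients. We say that it *recovers* $\mathbf x$ if, however ties are broken, it selects only indices in $\operatorname{supp}(\mathbf x)$ and returns $\mathbf x$. The following characterization is known.

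**Fact 1** ([2, Theorems 3.1 and 3.10], [3, Theorem 2]). *We have $K_\star\ge K$ if and only if, for every $T$ with $|T|\le K$, the matrix $\mathbf D_T$ has full column rank and*

$$\|\mathbf D_T^\dagger\mathbf D_j\|_1<1\quad\text{for all }j\notin T. \tag{1}$$

*This holds whenever $K<\frac12(1/\mu+1)$. The same statements are true for OMP.*

### C. Verifiable conditions

**Definition 1.** A *test with range $c$ and loss $\Lambda$* is a deterministic polynomial-time algorithm that receives $(\mathbf D,K)$ with $K\ge1$ and $K\mu\le c$, and has two properties:

- it accepts only if $K_\star\ge K$;
- it accepts whenever $K_\star\ge\Lambda K$.

Acceptance is thus a sufficient condition for recovery, and $\Lambda$ measures how conservative the condition can be.

Our approximation lower bound uses the *Almost-Exponential Time Hypothesis* (Almost-ETH) of [13]. It states that, for every $\gamma>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-\gamma}})$.

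**Fact 2** ([13, Theorem 1]). *Assume Almost-ETH and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm, given a graph on $n$ vertices and an integer $\kappa\le n$, can distinguish the following two cases: the graph has a $\kappa$-clique; every $\kappa$ vertices span at most $2^{-(\log n)^{1-\varepsilon}}\binom\kappa2$ edges.*

## III. Verifiable Recovery Conditions

### A. Structure imposed by the ERC

It is convenient to restate (1) symmetrically.

**Definition 2.** Let $\mathbf G_{UU}$ be invertible, with inverse $\boldsymbol\Theta$. The *margin* of $j\in U$ is

$$\Delta_j=\Theta_{jj}-\sum_{i\in U\setminus\{j\}}|\Theta_{ji}|.$$

A set $U$ is *dominant* if $\mathbf G_{UU}$ is invertible and all its margins are positive.

The first lemma collects elementary facts. Part (c) bounds the mapping normalization factor studied in [1], without requiring $K\mu$ to be small.

**Lemma 1.**

(a) *Subsets of dominant sets are dominant.*

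(b) *$K_\star\ge K$ if and only if every set of at most $K+1$ indices is dominant.*

(c) *If $U$ is dominant and $\mu<1$, then $\|\mathbf P^\perp_{U\setminus\{j\}}\mathbf D_j\|_2^2\ge1-\mu$ for $j\in U$, and every absolute row sum of $\boldsymbol\Theta$ is at most $2/(1-\mu)$.*

*Proof:* See Appendix A.

The next two lemmas show what a large $K_\star$ implies. Every atom can be almost decorrelated from all other atoms. Moreover, a signal of small $\ell_1$ norm can attract a wrong selection only if many atoms are nearly tied with the wrong one.

**Lemma 2.** *Let $1\le k\le K_\star$. For each $j$, there are a set $S\not\ni j$ of size $k$ and a vector $\mathbf a$ supported on $S$, with $\|\mathbf a\|_1<1$, such that*

$$\tau:=\max_{s\ne j}|\langle\mathbf D_s,\mathbf D_j-\mathbf D\mathbf a\rangle|\le\frac{\min_{s\in S}|a_s|}{1-\mu}\le\frac1{(1-\mu)k}.$$

**Lemma 3.** *Let $1\le k\le K_\star$. Suppose that $x_j=0$ and that $\mathbf h=\mathbf G\mathbf x$ satisfies $h_j=\|\mathbf h\|_\infty=1$. Then some set $S$ of size $k$ satisfies*

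$$\sum_{s\in S}(1-|h_s|)\le\frac{\|\mathbf x\|_1}{1-\mu}.$$

*Proof:* See Appendix B.

The following inequality is the source of the constant $c_\star$.

**Lemma 4.** *Let $T$ and $L$ be disjoint nonempty sets whose union is dominant. Let $\ell=|L|$ and $\mathbf u=\frac1\ell\sum_{s\in L}\sigma_s\mathbf D_s$, where $\sigma_s\in\{\pm1\}$. Then*

$$c_\star\|\mathbf D_T^\dagger\mathbf u\|_1^2\le\frac{|T|}{1-\mu}\Big(\mu+\frac1\ell\Big). \tag{2}$$

*Proof:* See Appendix C.

**Remark 1.** The ERC allows a single atom to have $\|\mathbf D_T^\dagger\mathbf D_s\|_1$ arbitrarily close to one. By (2), this cannot happen for the average of many atoms unless $|T|\mu$ is at least about $c_\star$. Below $c_\star$, the near-ties of Lemma 3 therefore lead to a contradiction.

### B. A polynomial-time test

Fix $c\in(1/2,c_\star)$ and put $p=\lceil113/(c_\star-c)\rceil\ge47$. Let $K_0\ge9p$ be a sufficiently large constant depending only on $c$.

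**Algorithm 1** (input: $\mathbf D$ and $K$ with $K\mu\le c$).

1. If $K<K_0$, check all sets of at most $K+1$ indices, and accept exactly when all are dominant.

2. For each $t$, use linear programming to find $\mathbf a^t$ with
$$a^t_t=0,\qquad\|\mathbf a^t\|_1\le1,\qquad\max_{s\ne t}|\langle\mathbf D_s,\mathbf D_t-\mathbf D\mathbf a^t\rangle|\le\frac4{3pK}. \tag{3}$$
Reject if some system is infeasible. Otherwise put $\mathbf v_t=\mathbf D\mathbf a^t$.

3. Let $\mathcal W$ be the set of all sums of at most $12p^2$ terms of the form $\pm\frac K{4p}\mathbf v_t$. Repetitions and the empty sum are allowed.

4. For each index $j$ and each $\mathbf w\in\mathcal W$, put $\hat f_t=\langle\mathbf v_t,\mathbf w\rangle$ and form the following linear system in $\mathbf x,\mathbf z\in\mathbb R^N$:
$$x_j=0,\quad(\mathbf G\mathbf x)_j=1,\quad\|\mathbf G\mathbf x\|_\infty\le1,\quad\|\mathbf A\mathbf x-\hat{\mathbf f}\|_\infty\le\frac6p,\quad\sum_tz_t\le K, \tag{4}$$
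$$0\le z_t\le1,\quad|x_t|\le3z_t,\quad|x_t+z_t\hat f_t|\le\Big(1+\frac6p\Big)z_t\quad\text{for all }t. \tag{5}$$

5. Accept if all these systems are infeasible, and reject otherwise.

Here $\mathbf z$ relaxes the indicator of the support of a signal that is not recovered, and $\hat{\mathbf f}$ is a guess for its interference $\mathbf A\mathbf x$.

**Theorem 1.** *For every $c\in(1/2,c_\star)$, Algorithm 1 is a test with range $c$ and loss $121/(c_\star-c)$.*

*Proof:* See Appendix D.

Taking the largest accepted $K\le\min\{c/\mu,N\}$, or zero if there is none, gives the following corollary.

**Corollary 1.** *For every $c\in(1/2,c_\star)$, one can compute in polynomial time an integer $\hat K$ with*

$$\Big\lfloor\min\Big\{\frac c\mu,\ \frac{c_\star-c}{121}K_\star\Big\}\Big\rfloor\le\hat K\le K_\star.$$

**Remark 2.** Guessing the interference, solving a linear program and rounding it at random is the scheme of Arora, Karger and Karpinski [14]. The list $\mathcal W$ is justified by the classical perceptron argument [15]. It has polynomial size here because Lemma 2 allows the rows of $\mathbf A$ to be represented approximately by vectors of squared norm $O(1/K)$. The exchange step behind Lemma 2 is familiar from forward-backward greedy methods [16].

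## IV. Limits of Verifiable Recovery Conditions

### A. Encoding a graph in a measurement matrix

All our lower bounds come from one construction. It turns the size of a smallest dense subgraph into the reconstructible sparsity level of an incoherent matrix.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let a graph have $n$ vertices, one of them isolated, and at least $m_0\ge1$ edges. Let $n_\star<n$ be the least number of vertices that span at least $m_0$ edges, and put $W=n^2$. Let $\theta\in(\frac12,2]$, $r\in(0,2]$ and $\eta\in(0,\frac14]$ be rational. Let $q\ge C_0/\eta$ and $\ell_0\ge1$ be integers with*

$$\frac1{r+q/\ell_0}\le1-\frac1{2\theta}-\eta. \tag{6}$$

*In time polynomial in $n$, $q$, $\ell_0$ and the bit lengths of the parameters, one can construct a rational matrix $\mathbf D$ with unit-norm columns and $M<N$ such that*

$$q\mu\le\theta+r+\eta, \tag{7}$$

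$$\min\{\ell_0,\ q+n_\star W\}-1\le K_\star\le q+(n_\star+1)W-2. \tag{8}$$

*If $\ell_0\ge nW$, then $\ell_0$ may be omitted from the minimum.*

*Proof:* See Appendix E.

**Remark 3.** When $\ell_0/q$ is large and $\eta$ is small, (6) forces $r$ to be at least about $2\theta/(2\theta-1)$. The bound (7) then becomes $\theta+2\theta/(2\theta-1)$. Its minimum is attained at $\theta_\star=(1+\sqrt2)/2$ and equals $c_\star$, the constant of Lemma 4.

### B. Hardness of verification

**Theorem 2.** *For every rational $c>1/2$, deciding whether $K_\star\ge K$ for inputs with $K\mu\le c$ is coNP-complete.*

**Theorem 3.** *Assume Almost-ETH.*

(a) *For $c\in(c_\star-1,c_\star)$, there is no test with range $c$ and constant loss $\Lambda<1/(c_\star-c)$.*

(b) *For $c\ge c_\star$ and $\varepsilon\in(0,1)$, there is no test with range $c$ and loss $2^{(\log N)^{1-\varepsilon}}$. In particular, $K_\star$ cannot be approximated within this factor in polynomial time.*

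*Proof:* See Appendix F.

The reduction is unconditional, and Almost-ETH enters only through Fact 2.

The lower bounds carry over to block OLS (BOLS), which selects the block of $d$ columns that reduces the residual most. As in [1], the block-coherence $\mu_B$ is $1/d$ times the largest spectral norm of an off-diagonal $d\times d$ block of the Gram matrix.

**Corollary 2.** *For each fixed block length $d$, the hardness assertions of Theorems 2 and 3 hold for the recovery of all block $k$-sparse signals by BOLS, with $kd\mu_B$ in place of $K\mu$. They hold even when each block has orthonormal columns.*

*Proof:* See Appendix G.

## V. Comparisons of the Recovery Conditions

Table I evaluates the bounds above for several ranges. Its entries follow from the theorems, and no simulation is involved. The lower bounds on the loss assume Almost-ETH.

**Table I.** Verification of OLS recovery for $K\mu\le c$

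| Range $c$ | Exact verification | Best possible loss |
|---|---|---|
| $c\le1/2$ (Tropp [2]) | recovery always holds | $1$ |
| $c=2/3$ (proposed in [1]) | coNP-complete | at most $54$ |
| $c=2.5$ | coNP-complete | between $2.4$ and $293$ |
| $c=2.9$ | coNP-complete | between $70$ and $8513$ |
| $c\ge c_\star$ | coNP-hard | more than $2^{(\log N)^{1-\varepsilon}}$ |

We have not optimized the constant $121$. The running time of Algorithm 1 is a polynomial of large degree, so the algorithm locates the threshold but is not meant for practical use.

## VI. Conclusion

Two constants govern the efficient verification of recovery by OLS. Exact verification is trivial up to sparsity $1/(2\mu)$ and coNP-complete above it. Verification with a constant loss is possible up to $c/\mu$ for every $c<3/2+\sqrt2$. Under Almost-ETH it is possible for no larger range, and the optimal loss grows like $1/(c_\star-c)$ near the threshold. It remains open to find the exact leading constant of this loss, to extend the test to BOLS, and to treat multiple OLS.

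## Appendix A: Proof of Lemma 1

Let $j\notin T$, let $\mathbf D_T$ have full column rank, and put $\mathbf a=\mathbf D_T^\dagger\mathbf D_j$. If $\|\mathbf a\|_1<1$, then

$$\|\mathbf P_T\mathbf D_j\|_2^2=\mathbf a^T\mathbf G_{Tj}\le\mu\|\mathbf a\|_1<1. \tag{9}$$

Hence $U=T\cup\{j\}$ also indexes independent columns. Whenever $\mathbf G_{UU}$ is invertible, block inversion gives

$$\Theta_{jj}=\|\mathbf P_T^\perp\mathbf D_j\|_2^{-2},\qquad\boldsymbol\Theta_{Tj}=-\Theta_{jj}\mathbf a,\qquad\Delta_j=\Theta_{jj}(1-\|\mathbf a\|_1).$$

Together with (9) and Fact 1, this proves (b) and (c).

Deleting an index $h$ from $U$ replaces $\Theta_{ij}$ by the Schur complement entry $\Theta_{ij}-\Theta_{ih}\Theta_{hj}/\Theta_{hh}$. By the triangle inequality, the new margins satisfy

$$\Delta_j'\ge\Delta_j+\frac{|\Theta_{jh}|}{\Theta_{hh}}\Delta_h, \tag{10}$$

whatever the signs of $\Delta_j$ and $\Delta_h$. This proves (a). ∎

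## Appendix B: Proofs of Lemmas 2 and 3

Lemma 1(b) gives $k\le K_\star\le M-1$. Also $\mu<1$, because $K_\star\ge1$. Among the sets of size $k$ that avoid $j$, choose $S$ to minimize $\|\mathbf P_S^\perp\mathbf D_j\|_2$. Let $\mathbf a$ be the least squares coefficient vector, and put $\mathbf r=\mathbf D_j-\mathbf D\mathbf a$. By (1), $\|\mathbf a\|_1<1$.

Lemma 2 is immediate if $\tau=0$. Otherwise there is an $i\notin S\cup\{j\}$ for which $b=\langle\mathbf D_i,\mathbf r\rangle$ has $|b|=\tau$. For $s\in S$, the vector $\mathbf r+a_s\mathbf D_s-b\mathbf D_i$ is the error of an approximation that uses $i$ in place of $s$. Since $\mathbf r\perp\mathbf D_s$, minimality of $S$ gives

$$0\le\|\mathbf r+a_s\mathbf D_s-b\mathbf D_i\|_2^2-\|\mathbf r\|_2^2=a_s^2-\tau^2-2a_sbG_{si}.$$

Thus $(|a_s|+\mu\tau)^2\ge\tau^2$, so $|a_s|\ge(1-\mu)\tau$. Since $\min_{s\in S}|a_s|\le1/k$, Lemma 2 follows.

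For Lemma 3, use the same $S$, $\mathbf a$ and $\mathbf r$. Because $x_j=0$,

$$\tau\|\mathbf x\|_1\ge\langle\mathbf D\mathbf x,\mathbf r\rangle=1-\sum_{s\in S}a_sh_s>\sum_{s\in S}|a_s|(1-|h_s|)\ge(1-\mu)\tau\sum_{s\in S}(1-|h_s|).$$

The strict inequality shows that $\tau>0$. Dividing by $\tau$ proves the claim. ∎

## Appendix C: Proof of Lemma 4

Put $\lambda=\|\mathbf D_T^\dagger\mathbf u\|_1$, and choose $\boldsymbol\xi\in\{\pm1\}^T$ with $\boldsymbol\xi^T\mathbf D_T^\dagger\mathbf u=\lambda$. Define

$$\mathbf C=\mathbf D_T^\dagger\mathbf D_L,\qquad\mathbf R=\mathbf D_L^T\mathbf P_T^\perp\mathbf D_L,\qquad\mathbf h=\mathbf C^T\boldsymbol\xi,\qquad\mathbf b=\boldsymbol\sigma/\ell.$$

The matrix $\mathbf R$ is positive definite. Each set $T\cup\{s\}$ with $s\in L$ is dominant, so $\|\mathbf h\|_\infty\le1$. The inverse Gram matrix of $T\cup L$ has blocks

$$\boldsymbol\Theta_{TT}=\mathbf G_{TT}^{-1}+\mathbf C\mathbf R^{-1}\mathbf C^T,\qquad\boldsymbol\Theta_{TL}=-\mathbf C\mathbf R^{-1},\qquad\boldsymbol\Theta_{LL}=\mathbf R^{-1}. \tag{11}$$

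Let $X=\boldsymbol\xi^T\mathbf G_{TT}^{-1}\boldsymbol\xi$ and $Y=\mathbf h^T\mathbf R^{-1}\mathbf h$. Applying Lemma 1(c) to the rows in $T$ gives

$$X+2Y=\boldsymbol\xi^T\boldsymbol\Theta_{TT}\boldsymbol\xi-\boldsymbol\xi^T\boldsymbol\Theta_{TL}\mathbf h\le\frac{2|T|}{1-\mu}.$$

We have $\lambda=\boldsymbol\xi^T(\mathbf C\mathbf b)=\mathbf h^T\mathbf b$. The Cauchy–Schwarz inequality, in the inner products defined by $\mathbf G_{TT}$ and $\mathbf R$, yields

$$\lambda\le\sqrt X\,\|\mathbf P_T\mathbf u\|_2,\qquad\lambda\le\sqrt Y\,\|\mathbf P_T^\perp\mathbf u\|_2.$$

Therefore

$$(1+\sqrt2)\lambda\le\sqrt X\,\|\mathbf P_T\mathbf u\|_2+\sqrt{2Y}\,\|\mathbf P_T^\perp\mathbf u\|_2\le\sqrt{X+2Y}\,\|\mathbf u\|_2.$$

Finally, $\|\mathbf u\|_2^2\le\mu+1/\ell$ and $(1+\sqrt2)^2=2c_\star$. This proves (2). ∎

## Appendix D: Proof of Theorem 1

Step 1 is exact by Lemma 1(b), and it takes polynomial time because $K_0$ is fixed. The remaining steps solve $N^{O(p^2)}$ linear programs of polynomial size.

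We may therefore assume $K\ge K_0$. Then $\mu\le3/K\le1/(3p)$, and in particular $1/(1-\mu)\le4/3$. By Lemma 1(c), the inverse Gram matrix of any dominant set has absolute row sums at most $3$.

### A. Acceptance implies recovery

Suppose that Step 2 succeeds and $K_\star<K$. We exhibit a feasible system in Step 4.

By Fact 1 and Lemma 1(b), there are a dominant set $T$ of size $K_\star+1\le K$ and an index $j_0\notin T$ with $\|\mathbf D_T^\dagger\mathbf D_{j_0}\|_1\ge1$. Let $\boldsymbol\xi\in\{\pm1\}^T$ be a sign vector of $\mathbf D_T^\dagger\mathbf D_{j_0}$. Let $\mathbf x^0$ equal $\mathbf G_{TT}^{-1}\boldsymbol\xi$ on $T$ and zero elsewhere. Then

$$(\mathbf G\mathbf x^0)_T=\boldsymbol\xi,\qquad(\mathbf G\mathbf x^0)_{j_0}\ge1.$$

Hence $\|\mathbf G\mathbf x^0\|_\infty$ is attained at some $j\notin T$. The vector $\mathbf x=\mathbf x^0/(\mathbf G\mathbf x^0)_j$ satisfies the first three constraints in (4), and

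$$\|\mathbf x\|_\infty\le3,\qquad\|\mathbf x\|_1\le3K,\qquad\|\mathbf D\mathbf x\|_2^2=\mathbf x^T\mathbf G\mathbf x\le3K.$$

By (3), we have $|\langle\mathbf v_t,\mathbf D_s\rangle-A_{ts}|\le4/(3pK)$ for $s\ne t$, and $|\langle\mathbf v_t,\mathbf D_t\rangle|\le\mu$. Consequently,

$$\|\mathbf v_t\|_2^2=\sum_{s\ne t}a_s^t\langle\mathbf v_t,\mathbf D_s\rangle\le\mu+\frac4{3pK}\le\frac4K,$$

$$|\langle\mathbf v_t,\mathbf D\mathbf x\rangle-(\mathbf A\mathbf x)_t|\le\frac4p+3\mu\le\frac5p. \tag{12}$$

Start from $\mathbf w=\mathbf 0$. While some $t$ has $|\langle\mathbf v_t,\mathbf D\mathbf x-\mathbf w\rangle|>1/p$, add $\pm\frac K{4p}\mathbf v_t$ to $\mathbf w$, with the sign of this inner product. Each addition decreases $\|\mathbf D\mathbf x-\mathbf w\|_2^2$ by more than

$$\frac K{2p^2}-\frac{K^2}{16p^2}\cdot\frac4K=\frac K{4p^2}.$$

The process therefore stops after at most $12p^2$ additions, at some $\mathbf w\in\mathcal W$. By (12), the corresponding $\hat{\mathbf f}$ satisfies $\|\mathbf A\mathbf x-\hat{\mathbf f}\|_\infty\le6/p$.

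Let $\mathbf z$ be the indicator of $T$. For $t\in T$,

$$|x_t+\hat f_t|\le|(\mathbf G\mathbf x)_t|+6/p\le1+6/p.$$

Thus (4) and (5) hold, and the algorithm rejects.

### B. A large reconstructible sparsity level implies acceptance

Since $p+2\le121/(c_\star-c)$, it suffices to treat $K_\star\ge(p+2)K$. Step 2 succeeds by Lemma 2 with $k=pK$. Suppose, for a contradiction, that some system (4)–(5) has a solution $(\mathbf x,\mathbf z)$.

Put $\mathbf f=\mathbf A\mathbf x$ and $\mathbf h=\mathbf G\mathbf x=\mathbf x+\mathbf f$. Since $\|\mathbf x\|_1\le3K$, Lemma 3 gives a set $S$ of size $pK$ with

$$\sum_{s\in S}(1-|h_s|+|x_s|)\le7K. \tag{13}$$

Each term of this sum is nonnegative and is at least $1-|f_s|$.

*Rounding.* Form a random set $T$ by including each $t$ independently with probability $z_t$. Put $\tilde x_t=x_t/z_t$ on $T$ and $\tilde x_t=0$ elsewhere. Let $\boldsymbol\zeta=\mathbf A(\tilde{\mathbf x}-\mathbf x)$.

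Each $\zeta_s$ has mean zero and variance at most $9\mu^2\sum_tz_t\le81/K$. It is independent of the event $s\in T$, because $A_{ss}=0$. Also, $|T|$ has mean and variance at most $K$. Hence

$$\mathbb E\Big[\sum_{t\in T}|\zeta_t|+\sum_{s\in S}|\zeta_s|+\max\{|T|-K,0\}\Big]\le(9p+10)\sqrt K=:\eta K.$$

Fix an outcome for which the bracket is at most $\eta K$. Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$ with $p$ fixed, uniformly in $\mathbf D$. In particular, $\eta=o(1)$.

Let $L=S\setminus T$ and $\ell=|L|\ge(p-1-\eta)K$. For large $K_0$, we have $|T\cup L|\le(p+2)K$, so $T\cup L$ is dominant. Put

$$\mathbf u=\frac1\ell\sum_{s\in L}\sigma_s\mathbf D_s,\qquad\text{where }\sigma_s\in\{\pm1\}\text{ and }\sigma_sf_s=|f_s|.$$

*Lower bound on the correlation.* For $s\in L$, we have $(\mathbf G\tilde{\mathbf x})_s=f_s+\zeta_s$. By (13),

$$\langle\mathbf u,\mathbf D\tilde{\mathbf x}\rangle\ge1-\frac{(7+\eta)K}\ell\ge1-\frac7{p-1}-o(1). \tag{14}$$

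This is positive for large $K_0$, so $T$ is nonempty.

*Upper bound on the correlation.* For $t\in T$, constraints (4) and (5) give

$$|(\mathbf G\tilde{\mathbf x})_t|=|x_t/z_t+f_t+\zeta_t|\le1+12/p+|\zeta_t|.$$

Let $\mathbf g=\mathbf D_T^\dagger\mathbf u=\mathbf G_{TT}^{-1}\mathbf D_T^T\mathbf u$. Since $T$ and $L$ are disjoint, $\|\mathbf g\|_\infty\le3\mu\le9/K$. Therefore

$$\langle\mathbf u,\mathbf D\tilde{\mathbf x}\rangle=\sum_{t\in T}g_t(\mathbf G\tilde{\mathbf x})_t\le(1+12/p)\|\mathbf g\|_1+9\eta. \tag{15}$$

Combining (14) and (15) gives $\|\mathbf g\|_1\ge1-19/p-o(1)$. Lemma 4 now yields

$$c_\star\Big(1-\frac{38}p\Big)\le c+\frac1{p-1}+o(1).$$

Since $p\ge47$, it follows that $c_\star-c\le112/p+o(1)$. But $c_\star-c\ge113/p$, which is a contradiction once $K_0$ is large enough. ∎

## Appendix E: Proof of Proposition 1

All constants implicit in $O(\cdot)$ in this appendix are absolute.

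### A. The Gram matrix

There are three kinds of atoms.

- A set $H$ of $q$ *hubs*.
- A set $L$ of $nW$ *main atoms*, divided into groups $L_u$ of size $W$, one for each vertex $u$.
- A set $F$ of $m$ *probes*, each attached to a set $J_i\subseteq L$. Each edge $\{u,v\}$ has a probe with $J_i=L_u\cup L_v$. Each ordered pair $(u,v)$ of distinct nonadjacent vertices has a probe with $J_i=L_u$.

Thus $m<W$, and every main atom lies in exactly $n-1$ of the sets $J_i$. Put $B=H\cup F$ and $N_0=q+m+nW+\ell_0$. Define

$$\alpha=\frac{\theta-1}{q-1},\qquad\rho=\frac rq,\qquad\beta=\rho(2W-1),\qquad\omega=m\beta+n-1+2\rho m_0.$$

Let $\delta=N_0^{-b}$, where $b$ is a sufficiently large absolute integer constant. On $B$, set

$$\mathbf G_{HH}=(1-\alpha)\mathbf I+\alpha\mathbf 1\mathbf 1^T,\qquad\mathbf G_{FF}=\mathbf I,\qquad\mathbf G_{HF}=\mathbf 0.$$

The eigenvalues of $\mathbf G_{HH}$ are $\theta$ and $1-\alpha$, so $\mathbf G_{BB}$ is positive definite.

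Define a matrix $\mathbf C\in\mathbb Q^{B\times L}$ by

$$C_{hs}=\frac{1-\delta\omega}q\quad(h\in H),\qquad C_{is}=\delta\big(\beta+\mathbb 1[s\in J_i]\big)\quad(i\in F).$$

Every column $\mathbf C_s$ sums to $1-2\delta\rho m_0$. Moreover, $\pi=\mathbf C_s^T\mathbf G_{BB}\mathbf C_s$ does not depend on $s$. Complete the Gram matrix by

$$\mathbf G_{BL}=\mathbf G_{BB}\mathbf C,\qquad\mathbf G_{LL}=\mathbf C^T\mathbf G_{BB}\mathbf C+\gamma(\mathbf I+\rho\mathbf 1\mathbf 1^T),\qquad\gamma=\frac{1-\pi}{1+\rho}.$$

We have $\gamma=1-O(1/q)>1/2$. Hence $\mathbf G$ is rational and positive definite, with unit diagonal.

Consider $U=B\cup S$, where $S\subseteq L$ has size $\ell\ge1$, and put $Z=1+\ell\rho$. The inverse $\boldsymbol\Theta$ of $\mathbf G_{UU}$ is given by (11), with $(B,S,\mathbf C_S)$ in place of $(T,L,\mathbf C)$ and

$$\mathbf R^{-1}=\frac1\gamma\Big(\mathbf I-\frac\rho Z\mathbf 1\mathbf 1^T\Big),\qquad\mathbf R^{-1}\mathbf 1=\frac1{\gamma Z}\mathbf 1. \tag{16}$$

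These formulas show that every entry of $\mathbf G$ and $\boldsymbol\Theta$, and every margin, differs from its value at $\delta=0$ by at most $\delta N_0^{O(1)}$. Our choice of $b$ makes this difference at most $q^{-2}$, uniformly in $S$.

At $\delta=0$, the nonzero off-diagonal entries of $\mathbf G$ are among $\alpha$, $\theta/q$ and $\theta/q+\gamma\rho$. Since $|\theta-1|<\theta$, we obtain $q\mu\le\theta+r+O(1/q)$. This gives (7) when $C_0$ is large.

### B. Margins of the main atoms

These margins can be computed exactly. Let $s\in S$. By (11) and (16), the entries of row $s$ of $\boldsymbol\Theta$ sum to $2\delta\rho m_0/(\gamma Z)$. Its off-diagonal entries in $S$ and in $H$ are negative. For a probe $i$,

$$\Theta_{si}=-\frac\delta{\gamma Z}\Big(Z\,\mathbb 1[s\in J_i]+\rho\big(2W-1-|J_i\cap S|\big)\Big).$$

This entry is positive exactly when $i$ corresponds to an edge and $J_i\subseteq S\setminus\{s\}$. In that case it equals $\delta\rho/(\gamma Z)$.

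Let $e_s$ be the number of such edges. A margin equals the row sum minus twice the sum of the positive off-diagonal entries. Therefore

$$\Delta_s=\frac{2\delta\rho}{\gamma Z}(m_0-e_s). \tag{17}$$

### C. Margins of the probes and hubs

Assume $\ell\le\ell_0$, and first set $\delta=0$. The probes then have margin one. Put

$$t=\frac\ell{q\gamma Z}=\frac1{\gamma(r+q/\ell)},\qquad t_0=\frac{q\alpha}{(1-\alpha)\theta}=1-\frac1\theta+O(1/q).$$

By (6), $t\le1-\frac1{2\theta}-\eta+O(1/q)$. From (11) and (16),

$$\boldsymbol\Theta_{HH}=\frac1{1-\alpha}\mathbf I+\frac{t-t_0}q\mathbf 1\mathbf 1^T,\qquad\sum_{s\in S}|\Theta_{hs}|=t\quad(h\in H).$$

Thus each hub has margin

$$1-t-|t-t_0|+O(1/q)=\min\Big\{2-\frac1\theta-2t,\ \frac1\theta\Big\}+O(1/q)\ge2\eta-O(1/q).$$

Now restore $\delta$. For large $C_0$, all probes have positive margin, and every hub has $\Delta_h\ge\eta$ and $\Theta_{hh}\le2$.

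Suppose that one hub $h$ is deleted from $U$. By (10), the margins of the other hubs and of the probes remain positive. By (10) and (17), each main atom has new margin at least

$$\frac1{\gamma Z}\Big(-2\delta\rho m+\frac{(1-\delta\omega)\eta}{2q}\Big)>0.$$

Hence $U\setminus\{h\}$ is dominant.

### D. The smallest set that is not dominant

Take $n_\star$ vertices that span at least $m_0$ edges. Let $S$ consist of their groups and one further main atom $s$. By (17), $\Delta_s\le0$. So there is a set that is not dominant and has size

$$q+m+n_\star W+1\le q+(n_\star+1)W.$$

By Lemma 1(b), this gives the upper bound in (8).

Conversely, suppose that $U'$ is not dominant and contains at most $\ell_0$ main atoms. Put $S=U'\cap L$, or let $S$ be any single main atom if this intersection is empty. By Lemma 1(a), $B\cup S$ is not dominant. Its hubs and probes have positive margins, so (17) gives $e_s\ge m_0$ for some $s$. Hence $|U'\cap L|>n_\star W$.

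Moreover, $U'$ contains every hub, because $(B\cup S)\setminus\{h\}$ is dominant for every $h\in H$. Thus $|U'|>q+n_\star W$. This gives the lower bound in (8). If $\ell_0\ge nW$, the restriction on the number of main atoms is vacuous.

### E. Realization by a rational underdetermined matrix

Gaussian elimination factors $\mathbf G$ as $\mathbf V^T\boldsymbol\Sigma\mathbf V$ in polynomial time, where $\mathbf V$ is rational and $\boldsymbol\Sigma$ is positive, rational and diagonal. A positive rational $a/a'$ equals $aa'/a'^2$. By binary expansion, the integer $aa'$ is a sum of $O(1+\log(aa'))$ squares. We thus obtain, in polynomial time, a rational matrix $\mathbf D^{(0)}$ with Gram matrix $\mathbf G$. Let $M_0$ be its number of rows.

To make the matrix underdetermined, we append a block of the type introduced by DeVore [17]. Choose a prime $P$ with

$$M_0+N_0^2<P\le2(M_0+N_0^2),$$

and a set of $N_0^2$ points of $\mathbb F_P$. Index the columns of $\mathbf D^{(1)}$ by the $P^2$ affine functions on $\mathbb F_P$. Index its rows by the pairs $(u,v)$, where $u$ is a chosen point and $v\in\mathbb F_P$. An entry is $1/N_0$ if the function takes the value $v$ at $u$, and is zero otherwise.

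The columns have unit norm and coherence at most $N_0^{-2}$. By Fact 1 and Lemma 1(b), any $N_0$ of them form a dominant set.

Let $\mathbf D$ be block diagonal with blocks $\mathbf D^{(0)}$ and $\mathbf D^{(1)}$. Then $M=M_0+N_0^2P<P^2<N$. A set is dominant exactly when its parts in the two blocks are dominant. Therefore (7), (8) and the final assertion remain valid. ∎

## Appendix F: Proofs of Theorems 2 and 3

In both reductions, we receive a graph and an integer $\kappa\ge2$, and put $m_0=\binom\kappa2$. Graphs with fewer than $m_0$ edges can be handled directly, and we add an isolated vertex to the others. Then $n_\star\ge\kappa$, with equality exactly when there is a $\kappa$-clique. We apply Proposition 1 and set

$$K=q+(\kappa+1)W-1.$$

By (8), a $\kappa$-clique implies $K_\star<K$.

### A. Proof of Theorem 2

A set of at most $K+1$ indices that is not dominant is a certificate, checkable in polynomial time, that $K_\star<K$. Hence the problem is in coNP.

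Fix rational numbers $\theta\in(\frac12,1]$, $r\in(0,2]$ and $\eta>0$ such that

$$2\eta\le1-\frac1{2\theta},\qquad(\theta+r+\eta)(1+\eta)\le c.$$

This is possible because $c>1/2$. Take $\ell_0=nW$ and $q=\lceil C_0\ell_0/\eta\rceil$. The left side of (6) is at most $\eta$, so (6) holds. Also $K\le(1+\eta)q$, so (7) gives $K\mu\le c$.

If there is no $\kappa$-clique, then $n_\star\ge\kappa+1$, and the last assertion of Proposition 1 gives $K_\star\ge K$. Thus $K_\star<K$ exactly when the graph has a $\kappa$-clique. The latter problem is NP-complete [18]. ∎

### B. Proof of Theorem 3

A test with a larger range is also a test with a smaller range. So we may assume that $c=c_\star$ in part (b). In part (a), we may decrease $c$ slightly to make it rational.

Take an instance from Fact 2, and put

$$g=2^{(\log n)^{1-\varepsilon}},\qquad Q=\lfloor g^{1/4}/2\rfloor.$$

In part (a), use $\varepsilon=1/2$. In the second case of Fact 2, averaging shows that any $n'\ge\kappa$ vertices span at most $\binom{n'}2/g$ edges. Hence, in that case,

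$$n_\star\ge(\kappa-1)\sqrt g\ge Q^2(\kappa+1).$$

Choose $q=Q(\kappa+1)W$ and $\eta=1/Q$, and choose a rational $\theta$ within $1/Q$ of $\theta_\star=(1+\sqrt2)/2$. Then $K\le(1+1/Q)q$. By (7),

$$K\mu\le\theta_\star+r+O(1/Q).$$

We can therefore choose a rational $r=c-\theta_\star-O(1/Q)$ in $(0,2]$ such that $K\mu\le c$. Next,

$$\Big(1-\frac1{2\theta}-\eta\Big)^{-1}=1+\frac1{\sqrt2}+O(1/Q)=c_\star-\theta_\star+O(1/Q).$$

Consequently, for a sufficiently large constant $C_1\ge1$, condition (6) holds for any positive integer

$$\ell_0\le\frac q{c_\star-c+C_1/Q}.$$

Take the largest such integer. For large $n$, all hypotheses of Proposition 1 hold, and $N$ is polynomial in $n$.

In the first case of Fact 2, we have $K_\star<K$. In the second case, $n_\star W\ge Qq\ge\ell_0$, so (8) gives

$$K_\star\ge\ell_0-1\ge\frac{1-o(1)}{c_\star-c+C_1/Q}\,K.$$

For $c<c_\star$, the factor multiplying $K$ tends to $1/(c_\star-c)$. A test with a smaller constant loss would distinguish the two cases, which proves (a).

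For $c=c_\star$, the factor is $\Omega(Q)=2^{\Omega((\log N)^{1-\varepsilon})}$. Applying this with a smaller value of $\varepsilon$ proves (b). ∎

## Appendix G: Proof of Corollary 2

Replace $\mathbf D$ by $\mathbf D\otimes\mathbf I_d$. Its blocks have orthonormal columns, and $d\mu_B=\mu$. It suffices to show that the largest block sparsity recovered by BOLS equals $K_\star(\mathbf D)$.

Identify a block signal with a matrix $\mathbf X\in\mathbb R^{N\times d}$, and put $\mathbf Y=\mathbf D\mathbf X$. After selecting $S$, BOLS maximizes $\|\mathbf Y^T\mathbf b_j\|_2$, where $\mathbf b_j$ is the normalized version of $\mathbf P_S^\perp\mathbf D_j$. If $\mathbf X$ has only one nonzero column, this is OLS. So BOLS cannot exceed the level $K_\star$.

Conversely, suppose that the row support $T$ of $\mathbf X$ has size at most $K_\star$, and let $S\subsetneq T$. For $j\notin T$, write the projection of $\mathbf b_j$ onto $\operatorname{span}\{\mathbf b_i:i\in T\setminus S\}$ as $\sum_ia_i\mathbf b_i$. Lemmas 1 and 2 of [3] state that (1) implies $\|\mathbf a\|_1<1$.

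The columns of the nonzero residual $\mathbf P_S^\perp\mathbf Y$ lie in this span. Hence

$$\|\mathbf Y^T\mathbf b_j\|_2\le\|\mathbf a\|_1\max_{i\in T\setminus S}\|\mathbf Y^T\mathbf b_i\|_2<\max_{i\in T\setminus S}\|\mathbf Y^T\mathbf b_i\|_2.$$

Thus every selection is correct. ∎
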